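\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\aff}[1]{\overset{#1}{\mapsto}}

\title{A short proof of the Lipschitz stability of $\gamma$-FOCS and RC
canonical Jordan bases of real $H$-selfadjoint matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2022 Dogruer Akgul, Minenkova and Olshevsky showed that flipped orthogonal
conjugate symmetric ($\gamma$-FOCS) bases and real canonical (RC) bases of a
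real $H$-selfadjoint matrix are Lipschitz stable under small real perturbations
that preserve selfadjointness and the Jordan structure. Their argument rests on
a 2008 theorem of Bella, Olshevsky and Prasad. We give a self-contained proof
that replaces both arguments by a formula. The perturbed basis is the given one
multiplied by a real matrix, which is obtained from one linear equation and one
binomial series. The formula is smooth in the data, so the Lipschitz bound
needs no separate estimates. The constant is proportional to the norm of the
given basis, and this dependence cannot be removed.
\end{abstract}

\section{Introduction}

\subsection{$H$-selfadjoint matrices and the affiliation relation}

Let $\F$ be $\R$ or $\C$. An invertible Hermitian matrix
$H\in\F^{n\times n}$ defines the \textbf{indefinite inner product}
$[x,y]_H=y^*Hx$. A matrix $A\in\F^{n\times n}$ is
\textbf{$H$-selfadjoint} if $HA=A^*H$, and we then call $(A,H)$ a
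\textbf{selfadjoint pair} over $\F$. Such an $A$ is similar to $A^*$, so
$\sigma(A)$ is closed under conjugation.

A change of basis acts on $A$ by similarity and on $H$ by congruence. For
invertible $T$ we write
\[
(A,H)\aff{T}(B,G)\qquad\text{if}\qquad T^{-1}AT=B,\quad T^*HT=G,
\]
and say that the two pairs are \textbf{affiliated}. An affiliation by $U$
followed by an affiliation by $T$ is an affiliation by $UT$.

We use the spectral norm. A pair $(A_0,H_0)$ is fixed throughout, and the size
of a perturbation $(A,H)$ is
\[
\varepsilon=\|A-A_0\|+\|H-H_0\|.
\]

\subsection{An example of a FOCS basis}

For $a>0$ consider
\begin{equation}\label{example}
A_0=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
A=\begin{bmatrix}0&a\\-1/a&0\end{bmatrix},\quad
H_0=H=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
T_0=\frac1{\sqrt2}\begin{bmatrix}1&i\\i&1\end{bmatrix}.
\end{equation}
The columns of $T_0$ are eigenvectors of $A_0$. Their Gram matrix
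$T_0^*H_0T_0$ is the antidiagonal matrix $H_0$, which is flipped
orthogonality. The second column is $i$ times the conjugate of the first, which
is conjugate symmetry.

To find such a basis for $A$, note that $U=\diag(a^{1/2},a^{-1/2})$ gives
$(A,H)\aff{U}(A_0,H_0)$. The basis $UT_0$ is flipped orthogonal because $U$ is
an affiliation, and conjugate symmetric because $U$ is real. We shall write
down such a $U$ in general.

\subsection{Earlier results on Lipschitz stability}

Bella, Olshevsky and Prasad \cite{BOP} proved that flipped orthogonal (FO)
bases of complex pairs are Lipschitz stable when the Jordan structure is
preserved. Their proof analyses perturbations of invariant subspaces. Dogruer
Akgul, Minenkova and Olshevsky \cite{DMO} derive the stability of
$\gamma$-FOCS bases from that theorem. They correct an FO basis in four stages,
estimate each stage, and then convert the result into one on RC bases.

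A second approach goes through group actions. The local Lipschitz property of
similarity is due to Gohberg and Rodman \cite{GR}. It was extended to other
actions by Pierce and Rodman \cite{PR} and by Rodman \cite{R11}, who also
applied it to canonical bases, including the real case. The argument closest to
ours is that of Alazemi, An{\dj}eli\'c, da Fonseca and Sergeichuk \cite{AAFS},
for complex systems of linear maps and bilinear forms. They quote the theorem
of \cite{PR}, transfer it to quivers, correct the resulting isomorphism by a
matrix square root, and estimate the correction. The Lipschitz property of an
action concerns objects already known to lie in one orbit. To apply it here,
one must also know that nearby pairs with $A$ similar to $A_0$ are affiliated.
This is the stability of the sign characteristic, for which see \cite{R06}.

\subsection{Main results and the structure of the paper}

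\subsubsection{Lipschitz stability of FOCS and RC bases}

Let $(A_0,H_0)$ and $(A,H)$ be real selfadjoint pairs, with $A$ similar to
$A_0$ and $\varepsilon$ small. We give a formula for a real matrix $U$ such that
\[
(A,H)\aff{U}(A_0,H_0),\qquad \|U-I\|\le K\varepsilon .
\]
If $T_0$ is a $\gamma$-FOCS or RC basis of $(A_0,H_0)$, then $UT_0$ is a basis
of the same kind for $(A,H)$, at distance at most $K\|T_0\|\varepsilon$ from
$T_0$. The same conclusion holds, with the eigenvalues in the canonical form
moved, if $A$ only has the same Jordan structure as $A_0$.

These are Theorems 4.1, 5.4, 6.3 and 6.4 of \cite{DMO}. Two points in their
wording need correction: a FOCS basis cannot in general be real, and the
Lipschitz constant must depend on the given basis. Remark~\ref{wording}
justifies both corrections.

\subsubsection{The method and its sources}

The proof for similar matrices uses three facts. An injective linear map
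between spaces of equal finite dimension is onto; the binomial series gives an
inverse square root near $I$; and a smooth function is locally Lipschitz. It
uses no canonical form, invariant subspace, sign characteristic or earlier
stability theorem. The existence of the affiliation and the bound on it come
from the same formula.

The ingredients are classical. The use of the solution space of $AX=XA_0$ when
its dimension is constant goes back to Wasow \cite{W}. Turning an equivalence
into a congruence by a square root is an old device
\cite[Chapter XII, \S6]{G}, also used in \cite{AAFS}. What we offer is their
combination into one smooth formula, and we claim no novelty for the stability
statements. Our account of \cite{PR,R06,R11} concerns their results; we have
not compared our argument with their proofs in detail.

\subsubsection{The structure of the paper}

Section 2 defines the bases. Section 3 constructs $U$ and is the core of the
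proof. Sections 4 and 5 apply it to $\gamma$-FOCS and RC bases. Section 6 lets
the eigenvalues move.

\section{Canonical Bases and Forms}

We identify a basis with the matrix whose columns are its vectors.

\subsection{Flipped orthogonal bases}

Let $J(\lambda)$ denote a Jordan block with eigenvalue $\lambda$, and put
$\hat J(\lambda)=J(\lambda)\oplus J(\bar\lambda)$, with two summands of equal
size. The canonical pairs $(J,P)$ have the form
\begin{equation}\label{JP}
\begin{aligned}
J&=J(\lambda_1)\oplus\dots\oplus J(\lambda_\alpha)\oplus
\hat J(\lambda_{\alpha+1})\oplus\dots\oplus\hat J(\lambda_\beta),\\
P&=\pm\tilde I_1\oplus\dots\oplus\pm\tilde I_\alpha\oplus
\tilde I_{\alpha+1}\oplus\dots\oplus\tilde I_\beta .
\end{aligned}
\end{equation}
Here $\lambda_k$ is real for $k\le\alpha$ and lies in the open upper half-plane
for $k>\alpha$. The matrix $\tilde I_k$ has the size of the $k$th summand of
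$J$, with ones on the antidiagonal and zeros elsewhere.

\begin{definition}[FO basis]
A basis $T$ is \textbf{flipped orthogonal} for $(A,H)$ if $(A,H)\aff{T}(J,P)$
with $(J,P)$ as in \eqref{JP}.
\end{definition}

\subsection{$\gamma$-Conjugate symmetric bases}

\begin{definition}[$\gamma$-FOCS basis]
Let $(A,H)$ be real and let $\gamma\in\C\setminus\{0\}$. Partition an FO basis
as $T=[T_1\,|\dots|\,T_\beta]$ according to \eqref{JP}. It is a
\textbf{$\gamma$-FOCS basis} if, for some matrices $Q_k$,
\[
T_k=[\,Q_k\mid\gamma\overline{Q_k}\,],\qquad k=\alpha+1,\dots,\beta .
\]
\end{definition}

For the existence of these bases see \cite{GLR,DMO0,DMO}. We shall not need it,
since the unperturbed basis is given and the perturbed one will be constructed.

\section{Existence of an Affiliation Close to the Identity}

\begin{theorem}[Lipschitz stability of the affiliation]\label{core}
Let $(A_0,H_0)$ be a selfadjoint pair over $\F$. There are $K,\delta>0$,
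depending only on this pair, with the following property. If $(A,H)$ is a
selfadjoint pair over $\F$, $A$ is similar to $A_0$, and $\varepsilon<\delta$,
then some $U\in\F^{n\times n}$ satisfies
\[
(A,H)\aff{U}(A_0,H_0),\qquad \|U-I\|\le K\varepsilon .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1 (Constructing $U$).}
Consider the linear map $L(X)=A_0X-XA_0$ on $\F^{n\times n}$. Let $L^+$ be its
Moore--Penrose inverse, so that $LL^+L=L$. For arbitrary
$A,H\in\F^{n\times n}$ near $A_0,H_0$, define the linear map
\[
\Phi_A(X)=X+L^+\big((A-A_0)X\big)
\]
and the matrices
\begin{equation}\label{formula}
S=\Phi_A^{-1}(I),\qquad M=H_0^{-1}S^*HS,\qquad
W=\sum_{k=0}^\infty\binom{-1/2}{k}(M-I)^k,\qquad U=SW .
\end{equation}
At $(A_0,H_0)$ the map $\Phi_A$ is the identity and $S=M=W=U=I$. Hence, on a
neighbourhood of that point, $\Phi_A$ is invertible, $\|M-I\|<1$, and $U$ is a
smooth function of the real coordinates of $(A,H)$. So there are $K,\delta>0$
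such that \eqref{formula} is defined and $\|U-I\|\le K\varepsilon$ whenever
$\varepsilon<\delta$.

Now let $(A,H)$ satisfy the hypotheses of the theorem.

\medskip\noindent\textbf{Step 2 (Proving $AS=SA_0$).}
Write $A=YA_0Y^{-1}$ with $Y\in\F^{n\times n}$; recall that similar real
matrices are similar over $\R$. Put $\mathcal C=\ker L$. Every
$X\in Y\mathcal C$ satisfies $AX=XA_0$, that is, $(A-A_0)X=-L(X)$. Therefore
\[
\Phi_A(X)=X-L^+L(X)\in\mathcal C\qquad(X\in Y\mathcal C).
\]
Since $\Phi_A$ is injective and $\dim Y\mathcal C=\dim\mathcal C$, it maps
$Y\mathcal C$ onto $\mathcal C$. But $I\in\mathcal C$, so
$S=\Phi_A^{-1}(I)$ lies in $Y\mathcal C$. Thus $AS=SA_0$.

\medskip\noindent\textbf{Step 3 (Proving that $U$ is an affiliation).}
Both $H_0$ and $H_0M=S^*HS$ are Hermitian, so $M^*H_0=H_0M$. Also
\[
H_0MA_0=S^*HAS=S^*A^*HS=A_0^*S^*HS=A_0^*H_0M=H_0A_0M,
\]
so $M$ commutes with $A_0$. The matrix $W$ is a power series in $M-I$ with real
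coefficients. Hence $W^*H_0=H_0W$ and $WA_0=A_0W$, and the binomial identity
gives $WMW=I$. It follows that
\[
AU=SA_0W=UA_0,\qquad U^*HU=W^*H_0MW=H_0WMW=H_0 .
\]
The last equality also shows that $U$ is invertible.
\end{proof}

In example \eqref{example}, for $a$ near $1$, formula \eqref{formula} gives
$S=\frac{2}{1+a}\diag(a,1)$ and $M=\frac{4a}{(1+a)^2}I$. This recovers
$U=\diag(a^{1/2},a^{-1/2})$.

\section{Stability of $\gamma$-FOCS Canonical Forms and Bases}

\begin{theorem}[Lipschitz stability of $\gamma$-FOCS bases]\label{focs}
Let $(A_0,H_0)$ be a real selfadjoint pair with a $\gamma$-FOCS basis $T_0$,
so that $(A_0,H_0)\aff{T_0}(J,P)$. Let $K,\delta$ be as in Theorem~\ref{core}.
Every real selfadjoint pair $(A,H)$ with $A$ similar to $A_0$ and
$\varepsilon<\delta$ has a $\gamma$-FOCS basis $N$ such that
\[
(A,H)\aff{N}(J,P),\qquad
\|N-T_0\|\le K\|T_0\|\big(\|A-A_0\|+\|H-H_0\|\big).
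\]
\end{theorem}

\begin{proof}
Take the real matrix $U$ of Theorem~\ref{core} and put $N=UT_0$. Then
$(A,H)\aff{N}(J,P)$ and $\|N-T_0\|\le\|U-I\|\,\|T_0\|$. Since $U$ is real,
\[
U\,[\,Q_k\mid\gamma\overline{Q_k}\,]
=[\,UQ_k\mid\gamma\,\overline{UQ_k}\,].\qedhere
\]
\end{proof}

With $\F=\C$, the choice $N=UT_0$ gives in the same way the stability of FO
bases proved in \cite{BOP}.

\begin{remark}[Comparison with the wording of \cite{DMO}]\label{wording}
\leavevmode
\begin{enumerate}
\item[(a)] Theorem 4.1 of \cite{DMO} assumes that $A$ is invertible. This is
not needed.

\item[(b)] It also asserts that $N\in\R^{n\times n}$. If $A_0$ has a nonreal
eigenvalue, then $N^{-1}AN=J$ makes this impossible. The matrix that is always
real in our construction is $NT_0^{-1}$. In particular, $N$ is real whenever
$T_0$ is.

\item[(c)] The constants there are said to depend on $A_0$ and $H_0$ only.
This is true of our $\delta$ and $K$, and it is true of $K\|T_0\|$ once a basis
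$T_0$ has been chosen for the pair. No single constant serves all choices. For
$\theta>0$ and $0<t<1$ take
\[
A=A_0=I_2,\quad H_0=P=\diag(1,-1),\quad H=(P+tI)^{-1},\quad
T_0=\begin{bmatrix}\cosh\theta&\sinh\theta\\
\sinh\theta&\cosh\theta\end{bmatrix}.
\]
Then $\varepsilon=t/(1-t)$, and $N^*HN=P$ means $NPN^*=P+tI$. The vector
$u=(1,-1)^{\top}/\sqrt2$ satisfies $u^*Pu=0$ and $T_0^*u=e^{-\theta}u$. Hence
\[
t=u^*NPN^*u\le 2e^{-\theta}\|N-T_0\|+\|N-T_0\|^2 .
\]
Letting $t\to0$ shows that any Lipschitz constant is at least
$e^\theta/2=\|T_0\|/2$.
\end{enumerate}
\end{remark}

\section{Real Canonical Bases and Forms}

Let $\Omega$ be a direct sum of copies of
$\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and let $Z$ have
ones on the second superdiagonal and zeros elsewhere. The \textbf{real Jordan
form} $J_R$ is obtained from $J$ in \eqref{JP} by replacing each
$\hat J(\sigma+i\tau)$ with the block $\sigma I+\tau\Omega+Z$ of the same size.

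\begin{definition}[RC basis]
A real basis $R$ is a \textbf{real canonical basis} of the real pair $(A,H)$ if
$(A,H)\aff{R}(J_R,P)$.
\end{definition}

\begin{theorem}[Lipschitz stability of RC bases]\label{rc}
Let $(A_0,H_0)$ be a real selfadjoint pair with an RC basis $R_0$, so that
$(A_0,H_0)\aff{R_0}(J_R,P)$. Let $K,\delta$ be as in Theorem~\ref{core}. Every
real selfadjoint pair $(A,H)$ with $A$ similar to $A_0$ and
$\varepsilon<\delta$ has an RC basis $R$ such that
\[
(A,H)\aff{R}(J_R,P),\qquad \|R-R_0\|\le K\|R_0\|\,\varepsilon .
\]
\end{theorem}

\begin{proof}
Take $R=UR_0$, with the real matrix $U$ of Theorem~\ref{core}.
\end{proof}

\section{Weak Affiliation Case}

\begin{definition}
Two matrices have the \textbf{same Jordan structure} if some bijection between
their spectra preserves the list of Jordan block sizes at each eigenvalue. We
write $(A,H)\aff{T}_w(B,G)$, and speak of a \textbf{weak affiliation}, if
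$T^*HT=G$ and the matrices $T^{-1}AT$ and $B$ have the same Jordan bases.
\end{definition}

We reduce this case to Theorem~\ref{core} by moving the eigenvalues of $A$ back
to those of $A_0$. Fix disjoint closed discs $D_\lambda$ of a common radius,
centred at the points $\lambda\in\sigma(A_0)$. For $X$ near $A_0$,
\[
E_\lambda(X)=\frac1{2\pi i}\oint_{\partial D_\lambda}(zI-X)^{-1}\,dz
\]
is the spectral projection for the eigenvalues of $X$ in $D_\lambda$, and it is
a smooth function of $X$. The trace formula in the next proof is standard
\cite[Chapter II]{K}. A similar summation of ranks appears in \cite{L}.

\begin{lemma}\label{move}
Let $(A_0,H_0)$ be a selfadjoint pair. There are $C\ge1$ and $\eta>0$ with the
following property. Let $(A,H)$ be a selfadjoint pair such that $A$ has the
same Jordan structure as $A_0$ and $\|A-A_0\|<\eta$. Then $\sigma(A)$ consists
of one point $\mu_\lambda$ in each $D_\lambda$, and
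$\mu_{\bar\lambda}=\overline{\mu_\lambda}$. The matrix
\[
\tilde A=A+\sum_{\lambda\in\sigma(A_0)}(\lambda-\mu_\lambda)E_\lambda(A)
\]
is a polynomial in $A$ with real coefficients, is similar to $A_0$, and
satisfies $\|\tilde A-A_0\|\le C\|A-A_0\|$.
\end{lemma}

\begin{proof}
Near $A_0$, the integer $\tr E_\lambda(X)$ is constant and equals the algebraic
multiplicity $m_\lambda$ of $\lambda$ in $A_0$. So every disc meets
$\sigma(A)$. Since $A$ and $A_0$ have equally many distinct eigenvalues,
$\sigma(A)$ consists of one point in each disc, namely
\[
\mu_\lambda=\tr\big(AE_\lambda(A)\big)/m_\lambda .
\]
With this expression for $\mu_\lambda$, the formula for $\tilde A$ defines a
smooth function on a full neighbourhood of $A_0$. Its value at $A_0$ is $A_0$,
which gives the bound.

Both spectra are closed under conjugation, so
$\mu_{\bar\lambda}=\overline{\mu_\lambda}$. We have $\tilde A=p(A)$, where $p$
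is the Hermite interpolation polynomial that agrees with
$z+\lambda-\mu_\lambda$ to order $n$ at each $\mu_\lambda$. These data are
invariant under conjugation, so $p$ has real coefficients.

In a Jordan basis of $A$, passing to $\tilde A$ replaces each diagonal entry
$\mu_\lambda$ by $\lambda$. Thus $\tilde A$ has the same spectrum and the same
Jordan structure as $A_0$. For small $\eta$, lower semicontinuity of rank gives
\[
\rank(\tilde A-\lambda I)^k\ge\rank(A_0-\lambda I)^k
\qquad(\lambda\in\sigma(A_0),\ 1\le k\le n).
\]
For each $k$ the two sides have the same sum over $\lambda$, because the Jordan
structures agree. Hence all these inequalities are equalities, and $\tilde A$
is similar to $A_0$.
\end{proof}

\begin{theorem}[Weak stability of $\gamma$-FOCS and RC bases]\label{weak}
Let $(A_0,H_0)$ be a real selfadjoint pair. There are $K',\delta'>0$, depending
only on this pair, with the following property. If $(A,H)$ is a real
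selfadjoint pair, $A$ has the same Jordan structure as $A_0$, and
$\varepsilon<\delta'$, then some real $U$ satisfies
\[
(A,H)\aff{U}_w(A_0,H_0),\qquad \|U-I\|\le K'\varepsilon .
\]
If $T_0$ is a $\gamma$-FOCS (respectively RC) basis of $(A_0,H_0)$, then $UT_0$
is a $\gamma$-FOCS (respectively RC) basis of $(A,H)$, and
\[
\|UT_0-T_0\|\le K'\|T_0\|\,\varepsilon .
\]
The new canonical pair has the same $P$ and the same block sizes, with each
eigenvalue $\lambda$ replaced by $\mu_\lambda$.
\end{theorem}

\begin{proof}
Put $\delta'=\min(\eta,\delta/C)$ and $K'=CK$. By Lemma~\ref{move},
$(\tilde A,H)$ is a real selfadjoint pair to which Theorem~\ref{core} applies.
We obtain a real $U$ with $(\tilde A,H)\aff{U}(A_0,H_0)$ and
$\|U-I\|\le K'\varepsilon$. Since $E_\lambda(A)=E_\lambda(\tilde A)$,
\begin{equation}\label{shift}
U^{-1}AU=A_0+\sum_{\lambda\in\sigma(A_0)}(\mu_\lambda-\lambda)E_\lambda(A_0).
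\end{equation}
The $\mu_\lambda$ are distinct, so this matrix has the same Jordan bases as
$A_0$. Thus $U$ is a weak affiliation.

Now conjugate \eqref{shift} by $T_0$. In the FOCS case the result is $J$ with
each $\lambda$ replaced by $\mu_\lambda$. In the RC case it is $J_R$ with the
same replacement, because the spectral projections of a block
$\sigma I+\tau\Omega+Z$ for $\sigma\pm i\tau$ are $(I\mp i\Omega)/2$. Real
eigenvalues stay real, since $\mu_{\bar\lambda}=\overline{\mu_\lambda}$.
Nonreal ones stay in their half-plane, since $D_\lambda$ is then disjoint from
its mirror image $D_{\bar\lambda}$. Finally,
$(UT_0)^*H(UT_0)=T_0^*H_0T_0=P$, and multiplication by the real matrix $U$
preserves both $\gamma$-conjugate symmetry and reality.
\end{proof}

\end{document}
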